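\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Pursuit game with large groups of pursuers]{On the value of a fixed duration pursuit game\\ with large groups of pursuers in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{differential game; many pursuers; geometric constraint; integral constraint; value of the game; phase transition.}

\begin{abstract}
We study a simple motion pursuit game of fixed duration in $\R^d$ or $\ell_2$. Each player may have a geometric, an integral or a more general constraint on its speed, and the payoff is the final distance from the evader to the nearest pursuer. The pursuers form $K$ groups, each with a common initial position and constraint. We give a variational formula for the upper and lower values, valid within any prescribed error when $d\ge n_0\ln(2K)$ and every group has at least $(2K)^{n_0}$ members. Here $n_0$ depends only on the error and on a bound for the data. No relation between the positions or the resources of the players is assumed. For $m$ pursuers of speed $\rho$ and an evader of energy $\sigma^2$ in a sufficiently long game, we deduce that both values equal $\frac{\sigma^2}{4\rho}m^{-2/d}+o(1)$ as $d\to\infty$ if $m\le 2^{d/2}$, and that this law fails at every larger exponential rate. In every dimension they are within absolute constant factors of $\frac{\sigma^2}{\rho}m^{-1/d}$.
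\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

Differential games with many pursuers describe what a team can achieve when none of its members can succeed alone. The general theory of Isaacs \cite{isa} and of Krasovskii and Subbotin \cite{ks} characterizes the value of such a game but seldom allows one to compute it. We consider games of fixed duration $\theta$ whose payoff is the final distance from the evader to the nearest pursuer. A game of this kind with two pursuers was solved by Pashkov and Terekhov \cite{pas}.

For an arbitrary number of pursuers, most work concerns one formula. If the balls $B(y_0,r)$ and $B(x_{n0},R_n)$ are the attainability domains of the evader and the pursuers, put
\begin{equation}\label{gamma}
\gamma=\inf\Big\{l\ge0: B(y_0,r)\subset\bigcup_n B(x_{n0},R_n+l)\Big\}.
\end{equation}
The usual hypothesis is Assumption (A): there is $p_0\ne0$ with $(y_0-x_{n0},p_0)\ge0$ for all $n$. Under (A) and a condition on the resources, $\gamma$ was shown to be the value by Ibragimov \cite{ibr} for geometric constraints, and by Ibragimov and Salimi \cite{is} for inertial players with integral constraints. For simple motions with integral constraints no condition on the resources is needed \cite{iaki,sf}.

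Salimi, Ibragimov, Siegmund and Sharifi \cite{siss} proposed to mix the two kinds of constraints. The evader has an integral constraint in their preprint and a geometric one in the journal version. The first of these games cannot in general be described by \eqref{gamma}. In $\ell_2$ an evader with energy $\sigma^2$ may wait until time $\theta-s$ and then run orthogonally to the positions of finitely many pursuers of speed $\rho$. It gains the distance $\sigma\sqrt s-\rho s$, whose maximum is $\sigma^2/(4\rho)$, even if $\gamma=0$. Remote additional pursuers change nothing, so the value formula of the preprint fails as stated. The same formula appears in the recent paper \cite{abs}, where the pursuit strategy uses the evader's future control.

The number $\gamma$ does not notice how many pursuers start at a given point. The value does, because a large group can spread out and wait for the evader's last run. This raises two questions: what replaces \eqref{gamma}, and how many pursuers are needed to guarantee a given distance? For reach-avoid games, Zhao and Ji \cite{zj} have recently shown that the necessary number of slow pursuers can be unbounded. We know of no formula that gives the terminal distance as a function of their number.

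In the present paper we answer both questions for large groups in high or infinite dimension. Theorem \ref{main} gives the upper and lower values within any prescribed error, without Assumption (A) and without conditions on the resources. The size $m$ of a group enters only through $m^{-1/d}$. In Theorem \ref{explicit} we evaluate the formula for pursuers of equal speed and an evader with an integral constraint in a long game, and we find a phase transition at $m=2^{d/2}$. In particular, the least number of pursuers that guarantees a distance $l$ with $\sigma^2/(8\rho)<l<\sigma^2/(4\rho)$ is
\[
\big(\sigma^2/(4\rho l)\big)^{d/2+o(d)}\qquad(d\to\infty).
\]

Several ideas come from elsewhere. Replacing a programmed maximin by one in which the evader's plan is disclosed gradually is the idea of Krasovskii's stochastic program synthesis \cite{kk}; here orthogonal directions take the place of random increments. Exponentially large families of causal predictors were related to rate-distortion theory by Weissman and Merhav \cite{wm}. We also use random coverings as in Rogers \cite{rog}, the potential method of Erd\H{o}s and Selfridge \cite{es}, and an energy increment argument as in Frieze and Kannan \cite{fk}. All the versions needed are proved below.

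Throughout, $H$ is $\R^d$ or $\ell_2$, and in the second case $d=\infty$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm, $|\cdot|$ for the Euclidean norm of a vector of coefficients, $\Pi_F$ for the orthogonal projection onto a subspace $F$, and $s_+=\max\{s,0\}$. Section 2 describes the game. Section 3 introduces an auxiliary game governed by a scalar equation. Section 4 contains the main theorem, and Section 5 the explicit solution and an example with mixed constraints.

\section{Formulation of the Problem}

Finitely or countably many pursuers $P_n$ and an evader $E$ move in $H$ according to
\begin{equation}\label{game}
\begin{array}{lll}
(P_n):&\dot x_n=u_n(t),& x_n(0)=x_{n0},\\[1ex]
(E):&\dot y=v(t),& y(0)=y_0,
\end{array}
\qquad 0\le t\le\theta.
\end{equation}
We choose the origin so that $y_0=0$. A \emph{motion} is an absolutely continuous function on $[0,\theta]$.

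\begin{definition}[Admissible controls]
A \emph{constraint} is a nonempty bounded set $\A\subset L_2[0,\theta]$ of nonnegative functions such that $a\in\A$ and $0\le a'\le a$ imply $a'\in\A$. A measurable control $u$ is \emph{admissible} for a player with constraint $\A$ if $\|u(\cdot)\|\in\A$.
\end{definition}

The \emph{geometric} constraint is $a\le\rho$, and the \emph{integral} constraint is $\int_0^\theta a^2\,dt\le\rho^2$. Inertial players are covered as well, through the usual reduction to $\dot x=(\theta-t)u$.

\begin{definition}[Admissible strategies]
A \emph{strategy} of the team of pursuers, or of the evader, consists of a partition $0=s_0<\dots<s_p=\theta$ and a rule which chooses that side's controls on each $[s_j,s_{j+1})$ as a function of the motions on $[0,s_j]$. It is \emph{admissible} if it produces admissible controls against all admissible controls of the other side.
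\end{definition}

\begin{definition}[Upper and lower values]
With $U$ and $V$ ranging over the admissible strategies of the pursuers and the evader, and $(u_n)$ and $v$ over the admissible controls, put
\[
V^+=\inf_U\sup_v\inf_n\|x_n(\theta)-y(\theta)\|,\qquad
V^-=\sup_V\inf_{(u_n)}\inf_n\|x_n(\theta)-y(\theta)\|.
\]
\end{definition}

Two strategies determine a unique play, so $V^-\le V^+$. Unlike \cite{siss}, we allow memory but do not show the current control $v(t)$ to the pursuers. Since $V^-$ is guaranteed against all controls, our lower bounds also hold against pursuers who see $v(t)$.

In Sections 3 and 4 the pursuers form $K<\infty$ \emph{groups}. Group $k$ has $m_k\in\N\cup\{\infty\}$ members, all with initial position $\xi_k$ and constraint $\A_k$. The evader has the constraint $\A_0$. We put $r_k=\sup_{a\in\A_k}\int_0^\theta a\,dt$ and
\[
\kappa_k=m_k^{-1/d},
\]
with $\kappa_k=0$ if $m_k=\infty$ and $\kappa_k=1$ if $m_k<\infty=d$. We say that the \emph{data are bounded by} $M\ge1$ if $\theta$, all $\|\xi_k\|$, and the $L_1$ and $L_2$ norms of all functions in $\A_0,\dots,\A_K$ are at most $M$.

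\section{An Auxiliary Game}

Let $a\ge0$ be integrable and let $S$ be a step function. Consider the scalar problem
\begin{equation}\label{ode}
\dot\Delta=-2a(t)\sqrt{(\Delta-S(t))_+},\qquad \Delta(0)=\Delta_0,
\end{equation}
and write $\Phi(a,\Delta_0,S)=\Delta(\theta)$. The solution is explicit. If $S$ is constant on $[s,t)$ and $\Delta(s)\ge S$, then
\begin{equation}\label{step}
\Delta(t)=S+\Big(\sqrt{\Delta(s)-S}-\int_s^ta\Big)_+^2 .
\end{equation}
If $\Delta(s)<S$, then $\Delta$ is constant there. Uniqueness follows from the next lemma.

\begin{lemma}\label{comp}
{\rm (a)} If $B$ is absolutely continuous on $[s,\theta]$, $B(s)\ge\Delta(s)$ and $\dot B\ge-2a\sqrt{(B-S)_+}$ almost everywhere, then $B\ge\Delta$ on $[s,\theta]$.

{\rm (b)} If $\Delta_0'\le\Delta_0+\eta$ and $S'\le S+\eta$, then $\Phi(a,\Delta_0',S')\le\Phi(a,\Delta_0,S)+\eta$.
\end{lemma}

\begin{proof}
Where $\Delta>B$ we have $\dot\Delta\le\dot B$, so $(\Delta-B)_+$ does not increase. This proves (a). For (b), apply (a) to the primed problem with $B=\Delta+\eta$.
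\end{proof}

Equation \eqref{ode} describes a player who may use only some directions. A \emph{flag} is a nondecreasing, right-continuous family $(G_t)_{0\le t\le\theta}$ of closed subspaces of a Hilbert space which takes finitely many values. A motion $x$ \emph{lies in the flag} if $x(t)\in G_t$ for all $t$.

\begin{lemma}\label{track}
Let $(G_t)$ be a flag, $x_0\in G_0$, $Z$ a point, and $S(t)=\dist^2(Z,G_t)$. Among the motions in the flag with $x(0)=x_0$ and $\|\dot x\|\le a$, the least value of $\|Z-x(\theta)\|^2$ is $\Phi(a,\|Z-x_0\|^2,S)$. It is attained by moving straight towards $\Pi_{G_t}Z$ with speed $a(t)$, and resting whenever this point has been reached.
\end{lemma}

\begin{proof}
Let $B=\|Z-x\|^2$. Then $\|\Pi_{G_t}Z-x\|^2=B-S$, and $\dot x(t)\in G_t$ almost everywhere. Hence
\[
\dot B=-2(\dot x,\Pi_{G_t}Z-x)\ge-2a\sqrt{B-S},
\]
with equality for the motion described. Now use Lemma \ref{comp}(a).
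\end{proof}

\begin{lemma}\label{delay}
Let $h=\theta/N$ with $N\in\N$, and let $x$ be a motion with $\|\dot x\|_{L_2}\le M$. There is a motion $\tilde x$ with $\|\dot{\tilde x}\|\le\|\dot x\|$ almost everywhere such that
\[
\tilde x(t)\in\operatorname{conv}\{x(ih):0\le ih\le t\},\qquad \|\tilde x(\theta)-x(\theta)\|\le M\sqrt h .
\]
\end{lemma}

\begin{proof}
Put $A(t)=\int_0^t\|\dot x\|$. The piecewise affine map $\phi$ with nodes $\phi(A(ih))=x(ih)$ is $1$-Lipschitz. On an interval of length $h$ the function $A$ grows by at most $M\sqrt h$. So $\tilde x(t)=\phi\big((A(t)-M\sqrt h)_+\big)$ has the required properties.
\end{proof}

In the auxiliary game the evader announces a program, and then each group chooses a forecast and a speed.

\begin{definition}[Programs and forecasts]
A \emph{program} $\pi$ with $N\ge0$ terms consists of a point $z\in H$, times $0\le t_1<\dots<t_N\le\theta$, and a vector $c\in[0,\infty)^N$. A \emph{forecast} is a vector $f\in\R^N$. We put
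\begin{equation}\label{S}
S_{\pi,f}(t)=\sum_{t_i>t}c_i^2-\frac{\big(\sum_{t_i>t}f_ic_i\big)^2}{1+\sum_{t_i>t}f_i^2}.
\end{equation}
The program is \emph{admissible} if $\Phi(a,\|z\|^2+|c|^2,S_{\pi,0})=0$ for some $a\in\A_0$. For $0\le\kappa\le1$ we put $\Delta_k=\|z-\xi_k\|^2+|c|^2$ and
\begin{equation}\label{mu}
\mu_k(\pi,\kappa)=\inf\big\{\Phi(a,\Delta_k,S_{\pi,f}):\ a\in\A_k,\ \kappa^2(1+|f|^2)\le1\big\}.
\end{equation}
\end{definition}

These definitions have the following geometric meaning. Adjoin to $H$ new orthonormal vectors $e_0,\dots,e_N$, and let
\begin{equation}\label{model}
Z=z+\sum_{i=1}^N c_ie_i,\qquad w=e_0+\sum_{i=1}^N f_ie_i,\qquad G_t=H+\spn\{w,\ e_i\ (i\ge1,\ t_i\le t)\}.
\end{equation}
Then $S_{\pi,f}(t)=\dist^2(Z,G_t)$. Thus the evader heads for $Z$ and discloses the direction $e_i$ at time $t_i$. A pursuer may use the disclosed directions and one further direction $w$, which is correlated with the undisclosed ones. The smaller $\kappa$ is, the stronger this correlation may be.

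By Lemma \ref{track}, a program is admissible exactly when an admissible motion of the evader reaches $Z$ in the flag \eqref{model} with $f=0$. In particular, $\|z\|^2+|c|^2\le r_0^2$. For the integral constraint $\int\|v\|^2\le\sigma^2$, admissibility means
\begin{equation}\label{energy}
\frac{\|z\|^2}{\theta}+\sum_{c_i>0}\frac{c_i^2}{\theta-t_i}\le\sigma^2 .
\end{equation}
Necessity is the Cauchy--Schwarz inequality in each orthogonal component. For sufficiency take $v(t)=z/\theta+\sum_{t_i\le t}c_ie_i/(\theta-t_i)$.

\begin{lemma}\label{prop}
Let the data be bounded by $M$ and let $\pi$ be admissible.

{\rm (a)} $\mu_k(\pi,0)=(\sqrt{\Delta_k}-r_k)_+^2$.

{\rm (b)} If $0\le\kappa<\kappa'\le1$, then $0\le\mu_k(\pi,\kappa')-\mu_k(\pi,\kappa)\le M^2\sqrt{\kappa'^2-\kappa^2}$.

{\rm (c)} For every $N'\in\N$ there is an admissible program $\pi'$ with at most $N'$ terms, all at times less than $\theta$, such that
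$\sqrt{\mu_k(\pi',\kappa)}\ge\sqrt{\mu_k(\pi,\kappa)}-M\sqrt{\theta/N'}$ for all $k$ and $\kappa$.
\end{lemma}

\begin{proof}
We always have $S_{\pi,f}\ge0$, and for $f=sc$ we have
\begin{equation}\label{prop1}
S_{\pi,sc}\le\frac{|c|^2}{1+s^2|c|^2}.
\end{equation}
Letting $s\to\infty$ and using Lemma \ref{comp}(b) and \eqref{step}, we obtain (a).

In (b) the first inequality is clear, and we may assume $c\neq0$. Let $f$ be allowed for $\kappa$. By \eqref{prop1}, some $f'$ allowed for $\kappa'$ satisfies $S_{\pi,f'}\le S_{\pi,f}+\kappa'^2|c|^2$. This suffices if $\kappa=0$. If $\kappa>0$, consider also $f'=\lambda f$ with $\lambda^2=(\kappa'^{-2}-1)/(\kappa^{-2}-1)$. The fraction in \eqref{S} is at most $(1-\kappa^2)|c|^2$, and passing from $f$ to $f'$ multiplies it by at least $\lambda^2$. Therefore
\[
S_{\pi,f'}-S_{\pi,f}\le(1-\lambda^2)(1-\kappa^2)|c|^2=(1-\kappa^2/\kappa'^2)|c|^2 .
\]
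The smaller of the two errors is at most their geometric mean $|c|^2\sqrt{\kappa'^2-\kappa^2}$. Lemma \ref{comp}(b) gives (b).

For (c) let $h=\theta/N'$ and divide $[0,\theta]$ into the blocks $[0,h],(h,2h],\dots$. In \eqref{model}, write the sum of the $c_ie_i$ with $t_i$ in block $j$ as $c_j'e_j'$, where $c_j'>0$ and $\|e_j'\|=1$. Omit the blocks where this sum vanishes. Let $\pi'$ have the same point $z$ and the terms $c_j'$ at the times $(j-1)h$. Since $S_{\pi',0}\le S_{\pi,0}$, it is admissible.

A forecast $f'$ for $\pi'$ defines a forecast $f$ for $\pi$ by $\sum f_j'e_j'=\sum f_ie_i$, and $|f|=|f'|$. Let $x$ be a motion from $\xi_k$ in the flag of $(\pi',f')$. By continuity, $x(jh)$ lies in $H+\spn\{w,e'_i\ (i\le j)\}$, which is contained in the subspace $G_{jh}$ of $(\pi,f)$. So Lemma \ref{delay} turns $x$ into a motion in the flag of $(\pi,f)$ which is no faster and whose endpoint differs by at most $M\sqrt h$. Lemma \ref{track} gives (c).
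\end{proof}

\section{Main Result}

Define $\Gamma\ge0$ by
\begin{equation}\label{Gamma}
\Gamma^2=\sup_{\pi\ \mathrm{admissible}}\ \min_{1\le k\le K}\mu_k(\pi,\kappa_k).
\end{equation}

\begin{theorem}\label{main}
For every $\varepsilon>0$ and $M\ge1$ there is $n_0=n_0(\varepsilon,M)$ with the following property. Let the data of the game \eqref{game} be bounded by $M$, and let $n_0\ln(2K)\le d\le\infty$. Then $V^-\ge\Gamma-\varepsilon$. If in addition $m_k\ge(2K)^{n_0}$ for all $k$, then
\[
\Gamma-\varepsilon\le V^-\le V^+\le\Gamma+\varepsilon .
\]
\end{theorem}

The programs with no terms give exactly \eqref{gamma}, so $\Gamma\ge\gamma$. Equality holds if (A) is satisfied and all groups are infinite. Indeed, choose $s\ge0$ with $\|z+sp_0\|^2=\|z\|^2+|c|^2$. Then $\|z+sp_0-\xi_k\|^2\ge\Delta_k$ for all $k$, and Lemma \ref{prop}(a) applies. Note also that $K$ may be exponentially large in $d$, so the groups may surround the evader.

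The proof rests on two lemmas. The first shows that a pursuer who keeps trying new directions does no better than with a single forecast.

\begin{lemma}\label{one}
Let $z,e_1,\dots,e_N\in H$ be orthogonal, $\|e_j\|=1$, $c_j\ge0$ and $Z=z+\sum c_je_j$. Let $G^1\subset\dots\subset G^N$ be closed subspaces with $z,e_1,\dots,e_{j-1}\in G^j$ and $\beta_j:=\|\Pi_{G^j}e_j\|^2<1$. Then there is $f\in\R^N$ with $(1+|f|^2)^{-1}\ge\prod_j(1-\beta_j)$ such that, for all $j$,
\[
\dist^2(Z,G^j)\ge\sum_{i\ge j}c_i^2-\frac{\big(\sum_{i\ge j}f_ic_i\big)^2}{1+\sum_{i\ge j}f_i^2}.
\]
\end{lemma}

\begin{proof}
Put $T_j=\sum_{i\ge j}c_ie_i$, $\chi_j=\|\Pi_{G^j}T_j\|$ and $\chi_{N+1}=0$. Then $\dist^2(Z,G^j)=\|T_j\|^2-\chi_j^2$. If $\chi_j=0$, put $b_j=0$. Otherwise take a unit vector $g\in G^j$ with $(g,T_j)=\chi_j$, and put $b_j=|(g,e_j)|\le\sqrt{\beta_j}$. The vector $g-(g,e_j)e_j$ has norm $(1-b_j^2)^{1/2}$ and, for $j<N$, lies in $G^{j+1}$. In all cases
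\[
\chi_j\le b_jc_j+(1-b_j^2)^{1/2}\chi_{j+1}.
\]
Let $\Lambda_j=\prod_{i\ge j}(1-b_i^2)^{-1}$ and $f_j=b_j\sqrt{\Lambda_j}$. Then $f_j^2=\Lambda_j-\Lambda_{j+1}$, so $\Lambda_j=1+\sum_{i\ge j}f_i^2$. The displayed inequality becomes $\sqrt{\Lambda_j}\,\chi_j\le f_jc_j+\sqrt{\Lambda_{j+1}}\,\chi_{j+1}$. Summing gives $\sqrt{\Lambda_j}\,\chi_j\le\sum_{i\ge j}f_ic_i$, as required.
\end{proof}

The second lemma shows that about $\kappa^{-d}$ directions, fixed in advance, realize every forecast allowed for $\kappa$.

\begin{lemma}\label{cover}
Let $q\in\N$ and $\eta,\delta\in(0,1)$. If $d_0(q,\eta,\delta)\le d<\infty$ and $\eta\le\kappa\le1$, there is a set $W$ of at most $e^{\delta d}\kappa^{-d}$ unit vectors in $\R^d$ with the following property. For every subspace $F$ with $\dim F\le q$ and every $b\in F$ with $\|b\|^2\le1-\kappa^2$, some $w\in W$ satisfies $\|\Pi_Fw-b\|\le\delta$.
\end{lemma}

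\begin{proof}
We may enlarge $F$ to the range of a linear isometry $Q:\R^q\to\R^d$. So for each such $Q$ and each $\zeta\in\R^q$ with $|\zeta|^2\le1-\kappa^2$ we need $w\in W$ with $|Q^Tw-\zeta|\le\delta$. Fix $0<\alpha\le\delta/3$ with $3\alpha\le\eta^2(1-e^{-\delta})$.

Let $w$ be uniform on the unit sphere and $d\ge q+2$. Then $Q^Tw$ has density $C(1-|x|^2)^{(d-q-2)/2}$ on the unit ball of $\R^q$, where $C$ is at least the reciprocal of the volume of that ball. If $|x-\zeta|\le\alpha$, then $1-|x|^2\ge\kappa^2-3\alpha\ge\kappa^2e^{-\delta}$. Hence $|Q^Tw-\zeta|\le\alpha$ with probability at least $\alpha^q\kappa^de^{-\delta d/2}$.

By the usual volume estimate, the pairs $(Q,\zeta)$ have an $\alpha$-net of at most $(3/\alpha)^{qd+q}$ such pairs, in the maximum of the operator norm and the Euclidean norm. Choose $\lfloor e^{\delta d}\kappa^{-d}\rfloor$ vectors $w$ independently. The probability that for some pair of the net none of them satisfies $|Q^Tw-\zeta|\le\alpha$ is at most
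\[
(3/\alpha)^{qd+q}\exp\big(-\tfrac12\alpha^qe^{\delta d/2}\big).
\]
This is less than $1$ for large $d$. A successful choice serves every pair with error at most $3\alpha\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\eta\in(0,1)$ and put $N_\eta=\lceil M^3/\eta^2\rceil$, so that $M\sqrt{\theta/N_\eta}\le\eta$. The constants in $O(\eta)$ depend only on $M$. Since $\Gamma\le2M$, it suffices to prove
\[
(V^-)^2\ge\Gamma^2-O(\eta),\qquad (V^+)^2\le\Gamma^2+O(\eta)
\]
under the respective hypotheses, with $n_0$ depending on $\eta$ and $M$.

\medskip
\emph{1. The strategy of the evader.} By Lemma \ref{prop}(c) there is an admissible program $\pi$ with $N\le N_\eta$ terms and $\mu_k(\pi,\kappa_k)\ge\Gamma^2-O(\eta)$ for all $k$. If $N=0$, the evader goes to $z$ and the bound follows. Let $N\ge1$.

At time $t_j$ the evader will choose a unit vector $e_j$ in $Y_j=\{z,e_1,\dots,e_{j-1}\}^\perp\subset H$. At each time $t$ it moves towards $z+\sum_{t_i\le t}c_ie_i$ as in Lemma \ref{track}, with a speed $a\in\A_0$ for which $\pi$ is admissible. Whatever the choices are, it arrives at $y(\theta)=Z=z+\sum c_ie_i$.

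Add a motionless fictitious pursuer at each $\xi_k$, and regard it as a separate group of size $1$. Give each member of a finite group of size $m$ the weight $\omega_n=1/m$. The total weight is at most $2K$. For these finitely many pursuers put
\[
G_n^j=\spn\{z,e_1,\dots,e_{j-1},x_{n0},x_n(t_1),\dots,x_n(t_j)\},\qquad \beta_{n,j}=\|\Pi_{G_n^j}e_j\|^2 .
\]
The subspaces $G_n^j$ are known at time $t_j$. We claim that the evader can ensure
\begin{equation}\label{product}
\beta_{n,j}<1\quad\text{for all }j,\qquad \prod_{j=1}^N(1-\beta_{n,j})\ge m^{-2/d}-\eta^2/N
\end{equation}
for every member of every finite group, where $m$ is the size of the group.

If $d=\infty$, choose $e_j$ orthogonal to all $G_n^j$. If $d<\infty$, put $\lambda=d/2-3N$, which is positive for large $n_0$, and
\[
\Psi_j=\sum_n\omega_n\prod_{i\le j}(1-\beta_{n,i})^{-\lambda},\qquad\Psi_0\le2K.
\]
Let $D=\dim Y_j\ge d-N$, and let $e_j$ be uniform on the unit sphere of $Y_j$. The projection of $e_j$ onto $G_n^j$ is its projection onto $G_n^j\cap Y_j$, which has dimension at most $j+1\le2N$. So $\beta_{n,j}$ is dominated by a variable with the beta distribution of parameters $N$ and $D/2-N$. It follows that
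\[
\mathbb E(1-\beta_{n,j})^{-\lambda}\le\prod_{i=0}^{N-1}\frac{D/2-N+i}{D/2-N-\lambda+i}\le d^N .
\]
Hence some $e_j$ gives $\Psi_j\le d^N\Psi_{j-1}$, and the evader chooses such a vector. At the end $\Psi_N\le2Kd^{N^2}$, so that
\[
\prod_j(1-\beta_{n,j})\ge(2Kd^{N^2})^{-1/\lambda}\,(m^{-1/d})^{d/\lambda}.
\]
As $n_0\to\infty$, with $d\ge n_0\ln(2K)$, the first factor tends to $1$, and $\kappa^{d/\lambda}\to\kappa^2$ uniformly on $[0,1]$. This proves \eqref{product}.

\medskip
\emph{2. The lower estimate.} For the fictitious pursuers \eqref{product} gives $\beta_{n,j}\le\eta^2/N$. Thus $|(e_j,\xi_k)|\le M\eta/\sqrt N$, and
\begin{equation}\label{start}
\|Z-\xi_k\|^2=\Delta_k-2\sum_jc_j(e_j,\xi_k)\ge\Delta_k-2M^2\eta .
\end{equation}
Let $P_n$ belong to group $k$. If $m_k=\infty$, then \eqref{start} and Lemma \ref{prop}(a) give
\[
\|Z-x_n(\theta)\|^2\ge(\|Z-\xi_k\|-r_k)_+^2\ge\mu_k(\pi,0)-O(\eta).
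\]

Let $m_k<\infty$ and $t_0=0$. Define a flag by $G_t=G_n^j$ for $t_{j-1}\le t<t_j$ and $G_t=H$ for $t\ge t_N$. Replace $x_n$ by the polygonal motion with the same positions at $t_0,\dots,t_N,\theta$ and with speed proportional to $\|u_n\|$ on each segment. This motion lies in the flag and is no faster than $x_n$. By Lemma \ref{one} and \eqref{product}, we have $\dist^2(Z,G_t)\ge S_{\pi,f}(t)$ for a forecast $f$ allowed for $\kappa=\sqrt{(\kappa_k^2-\eta^2)_+}$. Lemmas \ref{track}, \ref{comp}(b) and \ref{prop}(b) and inequality \eqref{start} now give
\[
\|Z-x_n(\theta)\|^2\ge\mu_k(\pi,\kappa)-2M^2\eta\ge\mu_k(\pi,\kappa_k)-3M^2\eta .
\]
Therefore $(V^-)^2\ge\Gamma^2-O(\eta)$.

\medskip
\emph{3. The strategies of the pursuers.} Now put $N=N_\eta$, $h=\theta/N$, $J=\lceil M^4/\eta^2\rceil$ and $p=J+2$. Let $\delta=\delta(\eta,M)\le\eta^2/4$ be a small positive number, to be fixed in Step 5. For each group put $\kappa_k'=\min\{1,\sqrt{\kappa_k^2+\eta^2}\}$, and choose a set $W_k$ of unit vectors as follows.
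\begin{itemize}
\item[(i)] If $m_k=\infty$, it is a countable dense subset of the unit sphere.
\item[(ii)] If $m_k<\infty$ and $\kappa_k'=1$, it consists of one vector.
\item[(iii)] Otherwise $d<\infty$, and $W_k$ is given by Lemma \ref{cover} with $q=J+N$ and $\kappa=\kappa_k'$. Since $\kappa_k^2/\kappa_k'^2\le1-\eta^2$, it has at most $m_ke^{-\eta^2d/4}$ elements.
\end{itemize}
A \emph{label} for group $k$ is a triple $(L,\zeta,w)$. Here $L$ is the span of at most $J$ of the points $\xi_1,\dots,\xi_K$, the vector $\zeta$ belongs to a fixed finite $\eta$-net of the ball of radius $M$ in $\R^{p+N}$, and $w\in W_k$. There are at most $(2K)^{n_1}$ pairs $(L,\zeta)$, where $n_1=n_1(\eta,M)$. If $n_0\ge4n_1/\eta^2$, then in all three cases the group has enough members to assign one to each label. Any remaining members stay at rest.

The pursuer with label $(L,\zeta,w)$ takes orthonormal vectors $g_1,\dots,g_p$ whose span contains $L$, $w$ and $\xi_k$. At time $ih$ it appends a unit vector $g_{p+i}$, orthogonal to the previous ones, so that the span contains $y(ih)$. This is possible for $d\ge p+N$. All choices follow a fixed rule which does not involve $\zeta$. Put
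\[
G_t=\spn\{g_j:j\le p+t/h\},\qquad Z'=\sum_{j=1}^{p+N}\zeta_jg_j .
\]
The point $\Pi_{G_t}Z'$ is known at time $t$. The number $\Delta'=\|Z'-\xi_k\|^2$ and the function
\[
S'(t)=\dist^2(Z',G_t)=\sum_{j>p+t/h}\zeta_j^2
\]
are known already at time $0$. The pursuer chooses at time $0$ a speed $a\in\A_k$ which minimizes $\Phi(a,\Delta',S')$ within $\eta$, and moves towards $\Pi_{G_t}Z'$ as in Lemma \ref{track}. This strategy is admissible, and
\begin{equation}\label{achieve}
\|Z'-x_n(\theta)\|^2\le\inf_{a\in\A_k}\Phi(a,\Delta',S')+\eta .
\end{equation}

\medskip
\emph{4. The program of an arbitrary motion.} Let $y$ be any admissible motion of the evader. Let $\tilde y$ be given by Lemma \ref{delay} and put $Z=\tilde y(\theta)$. Then $\|Z\|\le M$ and $\|Z-y(\theta)\|\le\eta$.

Start with $L=\{0\}$. As long as some $k$ satisfies $|(Z-\Pi_LZ,\xi_k)|>\eta$, adjoin $\xi_k$ to $L$. Each step increases $\|\Pi_LZ\|^2$ by more than $\eta^2/M^2$, so there are at most $J$ steps. For the final $L$ put
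\[
z=\Pi_LZ,\qquad F_t=L+\spn\{y(ih):ih\le t\}.
\]
Let $t_1<t_2<\dots$ be the times at which $\dim F_t$ increases. Let $e_i\in F_{t_i}$ be a unit vector orthogonal to the preceding subspaces, with $c_i:=(Z,e_i)\ge0$. This defines a program $\pi$ with $Z=z+\sum c_ie_i$ and $\dist^2(Z,F_t)=S_{\pi,0}(t)$. The admissible motion $\tilde y$ lies in the flag $(F_t)$ and reaches $Z$. By Lemma \ref{track}, $\pi$ is admissible.

By \eqref{Gamma} some group $k$ has $\mu_k(\pi,\kappa_k)\le\Gamma^2$. By Lemma \ref{prop}(b) there is a forecast $f$ allowed for $\kappa_k'$ with
\begin{equation}\label{good}
\inf_{a\in\A_k}\Phi(a,\Delta_k,S_{\pi,f})\le\Gamma^2+O(\eta).
\end{equation}
The choice of $L$ also gives $\|Z-\xi_k\|^2\le\Delta_k+2\eta$.

\medskip
\emph{5. The upper estimate.} We show that some $w\in W_k$ satisfies
\begin{equation}\label{w}
\dist^2(Z,F_t+\R w)\le S_{\pi,f}(t)+\eta\qquad\text{for all }t.
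\end{equation}
In case (i) take $w$ with $\dist^2(Z,\R w)\le\eta$. In case (ii) we have $f=0$, and any $w$ will do. In case (iii) put $b=(1+|f|^2)^{-1/2}\sum f_ie_i$, so that $1-\|b\|^2\ge\kappa_k'^2\ge\eta^2$. Take $w\in W_k$ such that $b'=\Pi_{F_\theta}w$ is within $\delta$ of $b$. With $T=Z-\Pi_{F_t}Z$ we have
\[
\dist^2(Z,F_t+\R w)=\|T\|^2-\frac{(T,b')^2}{1-\|\Pi_{F_t}b'\|^2}.
\]
For $b'=b$ the right-hand side equals $S_{\pi,f}(t)$. For $\|b'-b\|\le\delta\le\eta^2/4$ the denominator is at least $\eta^2/4$, and $\|T\|\le M$. So \eqref{w} holds if $\delta=\delta(\eta,M)$ is small enough.

Consider the pursuers of group $k$ with these $L$ and $w$. They all construct the same vectors $g_j$, and $G_t\supset F_t+\R w$. In particular $Z\in G_\theta$, so one of them has $\|Z'-Z\|\le\eta$. For this pursuer $\Delta'\le\Delta_k+O(\eta)$ and $S'\le S_{\pi,f}+O(\eta)$. By \eqref{achieve}, \eqref{good} and Lemma \ref{comp}(b), we get $\|Z'-x_n(\theta)\|^2\le\Gamma^2+O(\eta)$. Since $\|Z'-y(\theta)\|\le2\eta$, it follows that $(V^+)^2\le\Gamma^2+O(\eta)$. The theorem is proved.
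\end{proof}

\section{Geometric Pursuers and an Integral Evader}

Let the evader have the constraint $\int_0^\theta\|v\|^2dt\le\sigma^2$, and let $m<\infty$ pursuers have the constraint $\|u_n\|\le\rho$. Their initial positions may all be different. We assume only that the game is long, in the sense that
\begin{equation}\label{long}
\|x_{n0}-y_0\|+2\sigma\sqrt\theta\le\rho\theta\qquad\text{for all }n.
\end{equation}
In particular, $\gamma=0$.

\begin{theorem}\label{explicit}
Fix $\sigma,\rho,\theta>0$, assume \eqref{long}, and put $\kappa=m^{-1/d}$.

{\rm (a)} There is an absolute constant $c_*>0$ such that, for all $m$ and all $1\le d\le\infty$,
\[
\frac{\sigma^2}{4\rho}\max\{\kappa^2,c_*\kappa\}\le V^-\le V^+\le\frac{\sigma^2}{4\rho}\min\{1,3\kappa\}.
\]

{\rm (b)} As $d\to\infty$, uniformly in $1\le m\le2^{d/2}$ and in the initial positions,
\[
V^\pm=\frac{\sigma^2}{4\rho}\,m^{-2/d}+o(1).
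\]

{\rm (c)} If $d\to\infty$ and $m^{1/d}$ tends to a finite limit greater than $\sqrt2$, then
\[
\liminf\Big(V^--\frac{\sigma^2}{4\rho}\,m^{-2/d}\Big)>0 .
\]
\end{theorem}

Until the end of the proof we measure length in units of $\sigma^2/\rho$ and time in units of $\sigma^2/\rho^2$. Then $\sigma=\rho=1$, and \eqref{long} gives $\theta\ge4$. We put
\[
l=\kappa^2/4,\qquad t_*=\theta-2\sqrt\theta .
\]
The next two lemmas locate the transition in the auxiliary game. Both concern one group which starts at the origin.

\begin{lemma}\label{below}
Let $\frac12\le\kappa^2\le1$, and let the group have the constraint $a=0$ on $[0,t_*)$ and $a\le1$ on $[t_*,\theta]$. Then $\mu_1(\pi,\kappa)\le l^2$ for every admissible program $\pi$.
\end{lemma}

\begin{proof}
Put $R(t)=l+\theta-t$, $R_i=R(t_i)$ and $p_i=\kappa^2c_i^2/R_i^2$. We have $R_i^2\ge4l(\theta-t_i)=\kappa^2(\theta-t_i)$, so \eqref{energy} gives $\sum p_i\le1$. Let
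\[
I_1(t)=\sum_{t_i>t}p_iR_i,\qquad I_2(t)=\sum_{t_i>t}p_iR_i^2 .
\]
By the Cauchy--Schwarz inequality, $I_1^2\le I_2$. Put $\lambda=\kappa^{-2}-1\in[0,1]$ and choose the forecast $f_i=\sqrt{\lambda p_i}$. Then $1+|f|^2\le\kappa^{-2}$ and $f_ic_i=\sqrt\lambda\,p_iR_i/\kappa$. Therefore
\[
S_{\pi,f}\le(1+\lambda)I_2-\lambda I_1^2=I_2+\lambda(I_2-I_1^2)\le2I_2-I_1^2 .
\]
Consider
\[
B=R^2-2RI_1+2I_2=(R-I_1)^2+2I_2-I_1^2 .
\]
This function is continuous, because at $t_i$ the jumps of $2RI_1$ and $2I_2$ are equal. Between the times $t_i$ we have
\[
\dot B=-2(R-I_1)\ge-2\sqrt{B-S_{\pi,f}}.
\]
Moreover $I_1\le\sqrt{I_2}\le|c|\le\sqrt\theta$ and $R(t_*)\ge2\sqrt\theta$. Hence $B(t_*)\ge\theta\ge\|z\|^2+|c|^2=\Delta(t_*)$. Lemma \ref{comp}(a), with $a=1$ on $[t_*,\theta]$, gives $\Delta(\theta)\le B(\theta)=l^2$.
\end{proof}

\begin{lemma}\label{above}
Let $0<\kappa^2<\frac12$, and let the group have the constraint $a\le3$ on $[0,\theta/2)$ and $a\le1$ on $[\theta/2,\theta]$. Then $\mu_1(\pi,\kappa)>l^2$ for some admissible program $\pi$ with two terms and $z=0$.
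\end{lemma}

\begin{proof}
Since $\kappa^2<\frac12$, we can fix $\tau\in(0,l)$ with $\tau>\kappa^2(l+\tau)$. For small $\epsilon>0$ let
\[
t_1=\theta-l,\quad t_2=\theta-\tau,\quad c_1^2=(1-\epsilon)l,\quad c_2^2=\epsilon\tau .
\]
This program satisfies \eqref{energy}. The infimum in \eqref{mu} is attained, at the largest speed and some forecast $f$. Suppose that it is at most $l^2$ along a sequence $\epsilon\to0$. After time $t_1$ the function $\sqrt\Delta$ decreases at rate at most $1$. So
\begin{equation}\label{need}
\Delta(t_1)\le4l^2,\qquad\Delta(t_2)\le(l+\tau)^2 .
\end{equation}
Let $S_1$ and $S_2$ be the values of $S_{\pi,f}$ on $[0,t_1)$ and $[t_1,t_2)$. Since $(1+|f|^2)^{-1}\ge\kappa^2=4l$, we have
\[
\Delta(t_1)\ge S_1=l\,\frac{1+f_2^2}{1+|f|^2}+o(1)\ge4l^2(1+f_2^2)+o(1).
\]
Thus $f_2\to0$, and $S_2=c_2^2/(1+f_2^2)=\epsilon\tau+o(\epsilon)$. The Cauchy--Schwarz inequality also gives $S_1\ge\kappa^2|c|^2=4l^2-4l\epsilon(l-\tau)$. Hence
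\[
\sqrt{S_1-S_2}\ge2l-\epsilon(l-\tau)-\frac{\epsilon\tau}{4l}+o(\epsilon).
\]
By \eqref{step},
\begin{align*}
\Delta(t_2)&\ge S_2+\big(\sqrt{S_1-S_2}-(l-\tau)\big)^2\\
&\ge(l+\tau)^2+2\epsilon(l-\tau)\Big(\frac{\tau}{\kappa^2}-l-\tau\Big)+o(\epsilon).
\end{align*}
The coefficient of $\epsilon$ is positive, which contradicts \eqref{need}.
\end{proof}

We also need an elementary way of following the evader's track. Let a motion $y$ have speed $a$, put $A(t)=\int_0^ta$, and write $y=\phi\circ A$ with $\phi$ $1$-Lipschitz. For $\lambda>0$ define the lag
\begin{equation}\label{lag}
D_\lambda(t)=\max_{0\le s\le t}\int_s^t(a-\lambda).
\end{equation}
This function is absolutely continuous. Almost everywhere on $\{D_\lambda>0\}$ we have $\dot D_\lambda=a-\lambda$, and almost everywhere on $\{D_\lambda=0\}$ we have $\dot D_\lambda=0$ and $a\le\lambda$. So the \emph{follower} $\phi\circ(A-D_\lambda)$ has speed at most $a-\dot D_\lambda\in[0,\lambda]$. It visits only points already visited by $y$, and it ends within $D_\lambda(\theta)$ of $y(\theta)$. By the Cauchy--Schwarz inequality,
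\begin{equation}\label{lagbound}
D_\lambda(\theta)\le\max_{s\ge0}\big(\|a\|_{L_2}\sqrt s-\lambda s\big)=\|a\|_{L_2}^2/(4\lambda).
\end{equation}

\begin{proof}[Proof of Theorem \ref{explicit}]
\emph{The upper bound in} (a). Let $r=\min\{1,3\kappa\}$. The ball $B(0,\frac14)$ has an $r/4$-net $q_1,\dots,q_m$. Indeed, one point suffices if $r=1$, and otherwise $(3/r)^d=m$ points suffice by the volume estimate. By \eqref{long}, $P_n$ can reach the origin by time $t_*$, and $q_n$ by time $t'=t_*+\frac14$. From then on it moves along
\[
q_n+\phi\big(\min\{A(t)-D_1(t),\,t-t'\}\big).
\]
Since $\theta-t'\ge\sqrt\theta\ge A(\theta)$, the last term ends at the endpoint of the follower. By \eqref{lagbound}, some pursuer ends within $r/4$ of $y(\theta)$. To obtain a strategy in the sense of Section 2, apply this rule to the delayed motion $y((t-h)_+)$. The additional error is at most $\sqrt h$, and $h>0$ is arbitrary.

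\emph{The bound $V^-\ge\kappa^2/4$.} The evader rests until time $\theta-l$. The ball $B(0,\sqrt l)$ then contains a point at distance at least $\kappa\sqrt l=2l$ from every pursuer. For $d<\infty$, otherwise $m$ balls of radius less than $\kappa\sqrt l$ would cover it, which is impossible by volume. For $d=\infty$, take a point of the boundary sphere orthogonal to the positions of all pursuers. The evader runs to this point and ends at distance at least $l$ from all of them.

\emph{The bound $V^-\ge c_*\kappa/4$.} We may assume $d<\infty$. Let $J$ be the least integer with $2^{-J}<e^{-22}\kappa$. Put $\alpha=1/2500$, $l'=\alpha2^{-J}$ and, for $1\le j\le J$,
\[
\tau_j=\alpha3^{-j},\qquad g_j=\alpha2^{-j}\big((3/4)^j+(3/4)^{J-j}\big),\qquad c_j=g_j+\sum_{i>j}c_i .
\]
Then $c_j\le\sum_{i\ge j}c_i=\sum_{i\ge j}2^{i-j}g_i\le7\alpha2^{-j}$. At time $\theta-\tau_j$ the evader chooses $e_j\in\{\pm d^{-1/2}\}^d$ and adds $c_je_j/\tau_j$ to its velocity, which is initially zero. Thus $y(\theta)=\sum c_je_j$, and $\|v\|_{L_2}\le\sum c_j/\sqrt{\tau_j}\le49\sqrt\alpha<1$.

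Call the vector of coordinate signs of $x_n(\theta-\tau_j)-\sum_{i<j}c_ie_i$ the $j$th \emph{guess} of $P_n$, counting zero as positive. In each coordinate where the guess disagrees with $e_j$, the points $x_n(\theta-\tau_j)$ and $y(\theta)$ differ by at least $g_j/\sqrt d$. So a pursuer who ends within $l'$ of the evader makes at most $\delta_j^2d$ errors in guess $j$, where
\[
\delta_j=\frac{l'+\tau_j}{g_j}\le(2/3)^{J-j}+(8/9)^j,\qquad\sum_j\delta_j\le11 .
\]
Call a pursuer \emph{eliminated} once it has exceeded one of these limits.

At most $e^{2\delta d}$ sign vectors differ from a given one in at most $\delta^2d$ places. This is trivial for $\delta\ge1$, and for $\delta<1$ their number is at most $\delta^{-\delta^2d}(1+\delta)^d\le e^{2\delta d}$. By averaging, the evader can choose $e_j$ so that the number of pursuers not yet eliminated is multiplied by at most $2^{-d}e^{2\delta_jd}$. After $J$ stages this number is at most $m2^{-Jd}e^{22d}<1$. Hence $V^-\ge l'\ge\frac12\alpha e^{-22}\kappa$, and (a) is proved.

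\emph{Proof of} (b). The lower bound is contained in (a). For the upper bound, the pursuers gather at the origin by time $t_*$. From then on they can copy any strategy of the group in Lemma \ref{below}, for which $\Gamma\le l$. Fix $\varepsilon>0$ and let $n_0=n_0(\varepsilon,\theta)$. If $2^{n_0}\le m\le2^{d/2}$, Theorem \ref{main} with $K=1$ gives $V^+\le l+\varepsilon$. If $m<2^{n_0}$, then $\kappa\ge2^{-n_0/d}$, and (a) gives $V^+\le\frac14\le l+\varepsilon$ for large $d$.

\emph{Proof of} (c). The motions $x_n(t)-(1-2t/\theta)_+x_{n0}$ start at the origin, end at $x_n(\theta)$, and satisfy the constraint of Lemma \ref{above}. The evader may play against them instead of the true pursuers. Let $\bar\kappa=\lim\kappa\in(0,1/\sqrt2)$, and let $\pi$ be the program of Lemma \ref{above} for $\bar\kappa$. It does not depend on $d$. Theorem \ref{main} and Lemma \ref{prop}(b) give
\[
\liminf V^-\ge\sqrt{\mu_1(\pi,\bar\kappa)}>\bar\kappa^2/4 .\qedhere
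\]
\end{proof}

We end with an example in which pursuers of the two kinds have to cooperate.

\begin{example}
Let $H=\ell_2$ and $\theta=9$, and let all players start at the origin. The evader has the integral constraint with $\sigma=3$. There are two finite groups. The first has the integral constraint with $\rho_1=2$, and the second has the geometric constraint with $\rho_2=1$. Here $\gamma=0$. Against the first group alone the evader secures the distance $3$, by running from the start. Against the second alone it secures $9/4$, by a final run. We show that $\Gamma=2$. Since $\kappa_1=\kappa_2=1$, only the forecast $f=0$ is allowed.

The program $z=0$, $t_1=5$, $c_1=6$ satisfies \eqref{energy}. In the last four units of time a pursuer of either group travels at most $4$. So $\Gamma\ge2$.

Conversely, realize an admissible program by a motion with speed $a$ in the flag \eqref{model}. All its followers lie in the same flag. If $D_1(9)\le2$, then $\mu_2(\pi,1)\le4$. Otherwise, by \eqref{lagbound} and continuity, $D=D_\lambda$ satisfies $D(9)=2$ for some $\lambda>1$. Let the maximum in \eqref{lag} for $t=9$ be attained at the time $9-s$. Then $D(9-s)=0$ and $2+s\le3\sqrt s$, so $s\le4$ and $\int_0^9\dot D^2\ge4/s\ge1$. The speed of the follower is at most $b=a-\dot D$, and $a^2-b^2=\dot D^2+2\lambda\dot D$ almost everywhere. Hence
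\[
\int_0^9b^2\le9-1-4\lambda\le4 .
\]
So this follower is admissible for the first group, and $\mu_1(\pi,1)\le4$. Thus $\Gamma=2$. By Theorem \ref{main}, both values tend to $2$ as the two groups grow while remaining finite.
\end{example}

{\bf Conclusion.}
For large groups of pursuers in high or infinite dimension, formula \eqref{Gamma} gives the upper and lower values within any prescribed error, and its proof constructs nearly optimal strategies for both sides. In a long game in high dimension, against $m$ pursuers of equal speed, a single final run is asymptotically optimal for an evader with an integral constraint if $m\le2^{d/2}$. At every larger exponential rate, a run with one turn guarantees more than the law in Theorem \ref{explicit}(b). We do not claim the upper estimate of Theorem \ref{main} for small groups or low dimension, and beyond the transition we have not evaluated \eqref{Gamma} in closed form.

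\end{document}
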